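# A sharp perimeter condition for recursive density estimation along data-dependent scans of a random field

Claude

*Autonomous unpublished manuscript*

**Abstract:** Central limit theorems for recursive kernel estimators on $\mathbb Z^d$ allow the sites to be visited in any order fixed in advance. We let each site be chosen from the observations already made. We consider stationary $\mathbb R^N$-valued fields on $\mathbb Z^d$, $d\ge2$, with a continuous marginal density and a bounded one-site conditional density. The estimator has power weights and bandwidths $h_n=n^{-\beta/N}$, and the first $n$ sites lie in a cube of volume $O(n)$ and have perimeter $O(n^\kappa)$, where $\kappa\ge1-1/d$. We prove that the usual central limit theorem for the Hall–Patil density estimator holds for all such scans and all such fields with $\alpha_{1,\infty}(r)=O(r^{-a})$ if and only if
$$\kappa<\frac{1+\beta}{2}\Big(1-\frac da\Big).$$
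For each individual field of this class which is not i.i.d. and mixes faster than every power, the threshold is $(1+\beta)/2$. For these fields and $h_n=n^{-1/(N+4)}$, all scans of minimal perimeter order preserve the limit law exactly when $d<2+N/2$.

**MSC2020 subject classifications:** 60G60, 62G07, 62G20, 60F05.

**Keywords and phrases:** Recursive estimator, asymptotic normality, random fields, strong mixing, data-dependent scan, isoperimetry, density estimation.

## 1. Introduction

Recursive kernel estimators are meant for data that arrive one at a time. Each observation receives its own bandwidth $h_i$ and weight $w_i$, so an update only adds one term. The general form is due to Hall and Patil [12]. It includes the estimators of Wolverton and Wagner [22] ($w_i=1$) and Deheuvels [7] ($w_i=h_i^N$), and the intermediate weights of Amiri [2]. For strongly mixing time series, asymptotic normality is proved in [1].

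A time series comes with an order, but for spatial data somebody has to choose one. El Machkouri and Reding [11] observe an $\mathbb R^N$-valued field $(X_v)_{v\in\mathbb Z^d}$ at distinct sites $s_1,s_2,\dots$ and study, among other estimators,
$$f_n(x)=\Big(\sum_{i=1}^nw_i\Big)^{-1}\sum_{i=1}^n\frac{w_i}{h_i^N}K\Big(\frac{x-X_{s_i}}{h_i}\Big).\tag{1.1}$$
Their central limit theorem holds for every enumeration fixed in advance, whatever the shape of $\Lambda_n=\{s_1,\dots,s_n\}$. However, a surveyor who updates (1.1) after each measurement already has the earlier measurements when deciding where to go next. How far can they guide the survey before the limit theorem fails?

For an i.i.d. field there is no restriction, by Kallenberg's predictable sampling theorem [16]. For dependent data, selection bias is well known in survey sampling and geostatistics, where it is treated by design-based or model-based methods (see [4], [8], [21]). Merhav and Weissman [18] and Cohen, Merhav and Weissman [5] study data-dependent orderings of a random field under the name of scans, with cumulative prediction loss as their criterion. The limit theorems closest to ours are those of [9], [10] and [11], and in all of them the sites are deterministic. We know of no central limit theorem for a kernel estimator along data-dependent scans of a dependent field.

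We show that, under the assumptions of Section 2, the answer is governed by the perimeter of $\Lambda_n$, and we find the exact threshold. The positive result adapts the Lindeberg-type arguments of [6], [9] and [11]. The new step is to date each site by the time at which the scan first comes near it. The converse needs a new field, in which information about a large block is split among distant sites of that block.

A *scan* is a sequence of distinct random sites such that $s_1$ is deterministic and each $s_{i+1}$ is a measurable function of $X_{s_1},\dots,X_{s_i}$. We write $|\cdot|$ for the supremum norm on $\mathbb Z^d$ and for cardinality, and $\|\cdot\|$ for the Euclidean norm. For a stationary field, we use the strong mixing coefficients
$$\alpha(r)=\alpha_{1,\infty}(r)=\sup\big\{|\mathbb P(A\cap E)-\mathbb P(A)\mathbb P(E)|:\ A\in\sigma(X_0),\ E\in\sigma(X_u;\,|u|\ge r)\big\},$$
which go back to Rosenblatt [19] and are those of [11].

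## 2. Main results

Throughout, $d\ge2$. We work under two assumptions.

**(H1)** The kernel $K$ is a Lipschitz probability density on $\mathbb R^N$ with compact support. Moreover $h_i=i^{-\beta/N}$ and $w_i=i^{-\gamma}$, where $0<\beta<1$ and $0\le\gamma\le\beta$.

**(H2)** The field is stationary and $X_0$ has a continuous density $f$. Almost surely, the conditional law of $X_0$ given $(X_u)_{u\ne0}$ has a density bounded by a constant $C_0$.

Assumption (H2) is stronger than a bound on two-site densities, as used in [11]. We use it because a site may be selected after all its neighbours have been seen. It holds for any stationary field observed with independent i.i.d. additive noise having a bounded continuous density. It also holds for real Gaussian fields whose spectral density is bounded away from zero. For the latter, [17] gives $\alpha(r)^2=O\big(\sum_{|u|\ge r}\operatorname{Cov}(X_0,X_u)^2\big)$.

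Let $\partial\Lambda$ be the set of nearest-neighbour edges with exactly one endpoint in $\Lambda$. A scan *has perimeter $O(b_n)$* if, for some constant $c$, almost surely $|\partial\Lambda_n|\le cb_n$ for all $n$. It is *confined* if, in the same sense, $|s_n|\le cn^{1/d}$. By the isoperimetric inequality, the smallest possible order of the perimeter is $n^{1-1/d}$.

Let $\bar f_n(x)$ be the expectation of (1.1) under a deterministic enumeration. It does not depend on the enumeration, and it differs from $f(x)$ by the usual smoothing bias. The property under study is
$$\sqrt{nh_n^N}\,\big(f_n(x)-\bar f_n(x)\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N\big(0,\sigma^2(x)\big),\qquad \sigma^2(x)=\frac{(1-\gamma)^2}{1+\beta-2\gamma}\,f(x)\int K^2.\tag{2.1}$$
This is the conclusion of [11, Theorem 1] for the density estimator. We set
$$\mu=\frac{1+\beta}{2},\qquad\text{so that}\qquad n^\mu=\sqrt{n/h_n^N}\quad\text{and}\quad\beta<\mu<1.$$

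**Theorem 1.** *Assume (H1), and let $a>0$ and $\kappa\ge1-1/d$. The following statements are equivalent.*

*(i) Property (2.1) holds at every $x$, for every field satisfying (H2) and $\alpha(r)=O(r^{-a})$, and for every confined scan of perimeter $O(n^\kappa)$.*

*(ii) $\kappa<\mu(1-d/a)$.*

*If (ii) fails, there is a counterexample to (i) in which $f$ is infinitely differentiable, compactly supported and positive at $x$.*

For instance, take $d=2$, $N=1$, $h_n=n^{-1/5}$ and $w_n=1$. For deterministic enumerations, the mixing condition of [11] holds as soon as $a>4$. For data-dependent scans, even those of perimeter $O(\sqrt n)$, the exact requirement is $a>12$.

Theorem 1 concerns the worst field with a given mixing rate. The next result shows that no dependent mixing field satisfying (H2) tolerates a perimeter of order $n^\mu$.

**Theorem 2.** *Assume (H1) and (H2). Suppose that $\alpha(r)\to0$ and that the field is not i.i.d. Then there is a set $\mathcal X\subset\{f>0\}$ of positive Lebesgue measure with the following property. Let $x\in\mathcal X$, and let $b_n\ge n^{1-1/d}$ be nondecreasing with $\limsup b_n/n^\mu>0$. Then (2.1) fails at $x$ for some confined scan of perimeter $O(b_n)$.*

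*If $\gamma>0$, the scan can be chosen so that (2.1) fails along a sequence of times at which $\Lambda_n$ is a deterministic cube.*

The last assertion is specific to recursive estimation. At those times only the order of the visits depends on the data, so the Parzen–Rosenblatt estimator is not affected at all.

For finite-range dependence, Theorem 2 has an exact converse, and confinement is not needed.

**Theorem 3.** *Assume (H1) and (H2), and suppose that $\alpha(r)=0$ for some $r$. If $b_n=o(n^\mu)$, then (2.1) holds at every $x$ for every scan of perimeter $O(b_n)$.*

**Corollary 1.** *Assume (H1) and (H2). Suppose that the field is not i.i.d. and that $\alpha(r)=O(r^{-a})$ for every $a$. Let $\kappa\ge1-1/d$. Then (2.1) holds at every $x$ for all confined scans of perimeter $O(n^\kappa)$ if and only if $\kappa<\mu$. For $h_n=n^{-1/(N+4)}$ and $\kappa=1-1/d$, this condition reads*
$$d<2+N/2.$$

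Thus, for a scalar field as in Corollary 1 and the classical bandwidth, scans of minimal perimeter order are safe in the plane but not in three dimensions. In three dimensions they are all safe precisely when $\beta>1/3$.

## 3. Preliminary lemmas

We assume (H1) and (H2) and fix $x$. The notation $A\lesssim B$ means $A\le cB$, where $c$ is deterministic and does not depend on times, sites or stages. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Let $R$ be such that $K(y)=0$ for $\|y\|>R$.

For a given horizon $n$ and $i\le n$, put
$$k_i(y)=w_ih_i^{-N}K\big((x-y)/h_i\big),\qquad g_i=k_i-\mathbb Ek_i(X_0),\qquad q_i=\mathbb Eg_i(X_0)^2.$$
*These three quantities are set to zero for $i>n$, including $i=\infty$.* Let
$$S_n=\sum_{i=1}^ng_i(X_{s_i}),\qquad\lambda_n=n^{\mu-\gamma},\qquad\varsigma^2=\frac{f(x)\int K^2}{1+\beta-2\gamma}.$$
Since $\sum_{i\le n}w_i\sim n^{1-\gamma}/(1-\gamma)$, property (2.1) is equivalent to $S_n/\lambda_n\to\mathcal N(0,\varsigma^2)$ in law.

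**Lemma 1.** *For $i\le n$, we have $\int k_i=w_i$ and $\|k_i\|_\infty\lesssim i^{\beta-\gamma}$. For $i<n$,*
$$\|k_i-k_{i+1}\|_\infty\lesssim i^{\beta-\gamma-1},\qquad\int|k_i-k_{i+1}|\lesssim i^{-\gamma-1}.$$
*Moreover, $\lambda_n^{-2}\sum_{i\le n}q_i\to\varsigma^2$.*

*Proof.* We have $k_i(y)=i^{\beta-\gamma}K(i^{\beta/N}(x-y))$, which gives the first two claims. Both $k_i$ and $k_{i+1}$ vanish outside the ball $\|y-x\|\le Rh_i$, whose volume is of order $i^{-\beta}$. On this ball the Lipschitz property gives $|k_i-k_{i+1}|\lesssim i^{\beta-\gamma-1}$. Finally, continuity of $f$ gives $q_i=i^{\beta-2\gamma}\big(f(x)\int K^2+o(1)\big)$ as $i\to\infty$, and $\beta-2\gamma>-1$. □

The next lemma is the stopping property familiar from the analysis of query algorithms, as in [20].

**Lemma 2.** *Let $B\subset\mathbb Z^d$ and $\tau=\inf\{i:s_i\in B\}$. Every event $\{\tau=i,\ s_1=v_1,\dots,s_i=v_i\}$ belongs to $\sigma(X_u;\,u\notin B)$.*

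*Proof.* By induction, $\{s_1=v_1,\dots,s_i=v_i\}\in\sigma(X_{v_1},\dots,X_{v_{i-1}})$. The event in the statement is either empty or equal to this one, and in the second case $v_1,\dots,v_{i-1}\notin B$. □

**Lemma 3.** *For finite $\Lambda$, at most $(2r)^d|\partial\Lambda|$ sites outside $\Lambda$ are at distance less than $r$ from $\Lambda$.*

*Proof.* Join such a site $v$ to a nearest point of $\Lambda$ by a coordinatewise monotone path. The path contains an edge of $\partial\Lambda$ at distance less than $r$ from $v$. A given edge arises in this way for at most $(2r)^d$ sites. □

Given a deterministic function $\rho:\mathbb Z^d\to\{1,2,\dots\}$, define
$$B_v=\{u:|u-v|<\rho(v)\},\qquad\tau_v=\inf\{i:s_i\in B_v\},\qquad\Lambda_i^+=\{v:\tau_v\le i\}.$$
Thus $\tau_v$ is the time at which the scan first approaches $v$, and $\Lambda_i\subset\Lambda_i^+$.

**Proposition 1.** *Let $c_i$, $\ell_i$ be deterministic numbers and $W_i$ deterministic sets. Suppose that every site of $W_i$ lies in at most $\ell_i$ of the boxes $B_v$, and that almost surely, for all $i$,*
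$$\Lambda_i^+\subset W_i\qquad\text{and}\qquad|\Lambda_i^+\setminus\Lambda_i|\le c_i.$$
*If*
$$c_n=o(n^\mu),\qquad\ell_n=o(n^\beta),\qquad\log n\sum_{v\in W_n}\alpha(\rho(v))=o(n^{1-\mu}),\tag{3.1}$$
*then (2.1) holds.*

*Proof.* Put $\delta_n=n^{\beta-\mu}=n^{\mu-1}$, so that $\|g_i\|_\infty\lesssim\delta_n\lambda_n$ for all $i$. Let $T_v=\inf\{i:s_i=v\}$. By Lemma 2, both $\tau_v$ and $T_v$ are measurable with respect to $\sigma(X_u;\,u\ne v)$. Note also that $|\Lambda_i^+|\lesssim i$, which justifies exchanging expectations and sums over $v$ below.

*Step 1: changing the dates.* Set
$$\Delta_v=\frac{g_{\tau_v}(X_v)}{\lambda_n},\qquad M=\sum_v\Delta_v,\qquad Q=\frac1{\lambda_n^2}\sum_vq_{\tau_v}.$$
We have $S_n=\sum_vg_{T_v}(X_v)$ and
$$g_{\tau_v}-g_{T_v}=\sum_{i=1}^n\mathbf 1_{\{\tau_v\le i<T_v\}}(g_i-g_{i+1}).$$
Condition on $(X_u)_{u\ne v}$, apply (H2), and sum over $v$. By Lemma 1,
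$$\mathbb E|\lambda_nM-S_n|\lesssim\sum_{i=1}^nc_i\int|k_i-k_{i+1}|\lesssim\sum_{i<n}c_ii^{-\gamma-1}+c_nn^{-\gamma}=o(\lambda_n).\tag{3.2}$$
The last equality uses $c_i=o(i^\mu)$ and $\mu>\gamma$.

Next, $|q_i-q_{i+1}|\lesssim\delta_n\lambda_n\int|k_i-k_{i+1}|$. The same telescoping therefore gives, almost surely,
$$\Big|Q-\lambda_n^{-2}\sum_{i\le n}q_i\Big|\lesssim\frac{\delta_n}{\lambda_n}\sum_{i=1}^nc_i\int|k_i-k_{i+1}|=o(\delta_n).$$
Hence $Q\to\varsigma^2$ in $\mathbb L^\infty$. It now suffices to prove, for each fixed real $t$, that
$$\mathbb E\exp(\mathbf itM+t^2Q/2)\to1.\tag{3.3}$$

*Step 2: an exponential identity.* We use a telescoping device from the martingale central limit theorem (see [3]). Order $\Lambda_n^+$ by increasing $\tau_v$, breaking ties lexicographically. The relation $u\prec v$ means that both sites belong to $\Lambda_n^+$ and that $u$ precedes $v$. Define
$$M_v=\sum_{u\prec v}\Delta_u,\qquad Q_v=\lambda_n^{-2}\sum_{u\prec v}q_{\tau_u},\qquad\psi_i=\exp\Big(\frac{\mathbf itg_i}{\lambda_n}+\frac{t^2q_i}{2\lambda_n^2}\Big)-1.$$
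Then $\psi_i=0$ for $i>n$, and
$$\exp(\mathbf itM+t^2Q/2)-1=\sum_v\exp(\mathbf itM_v+t^2Q_v/2)\,\psi_{\tau_v}(X_v).\tag{3.4}$$
We have $q_i\lesssim\delta_n\lambda_nw_i$ and $|q_i-q_{i+1}|\lesssim\delta_n\lambda_n\|k_i-k_{i+1}\|_\infty$. Taylor's formula and Lemma 1 then give
$$|\psi_i|\lesssim\frac{k_i+w_i}{\lambda_n},\qquad|\mathbb E\psi_i(X_0)|\lesssim\frac{\delta_nq_i}{\lambda_n^2},\qquad\sum_{i=1}^n\|\psi_i-\psi_{i+1}\|_\infty\lesssim\delta_n\log n.\tag{3.5}$$

Let $\mathcal G_v=\sigma(X_u;\,u\notin B_v)$. The path of the scan up to time $\tau_v$ determines which sites $u$ precede $v$, together with their dates $\tau_u$. By Lemma 2, this path is $\mathcal G_v$-measurable. Consequently
$$F_v=\mathbf 1_{\{\tau_v\le n\}}\exp\Big(\mathbf it\sum_{u\prec v,\ u\notin B_v}\Delta_u+\frac{t^2Q_v}2\Big)$$
is $\mathcal G_v$-measurable, and $|F_v|\lesssim1$.

*Step 3: nearby sites.* Replacing the exponential factor on the right of (3.4) by $F_v$ changes the expectation by at most a constant times
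$$E_n=\sum_v\sum_{u\in B_v\setminus\{v\}}\mathbb E\big[\mathbf 1_{\{u\prec v\}}|\Delta_u|\,|\psi_{\tau_v}(X_v)|\big].$$
In each term, first integrate out $X_v$ given all other sites, using (H2) and (3.5). This produces a factor of order $w_{\tau_v}/\lambda_n$, which is at most $w_{\tau_u}/\lambda_n$ on $\{u\prec v\}$. Then bound $\mathbf 1_{\{u\prec v\}}$ by $\mathbf 1_{\{\tau_u\le n\}}$ and integrate out $X_u$ in the same way. On $\{\tau_u\le n\}$, the site $u$ lies in at most $\ell_{\tau_u}$ boxes. Therefore
$$E_n\lesssim\lambda_n^{-2}\,\mathbb E\sum_{u\in\Lambda_n^+}\ell_{\tau_u}\tau_u^{-2\gamma}.$$
The bounds $|\Lambda_i^+|\lesssim i$ and $\beta-2\gamma>-1$ imply $\sum_{u\in\Lambda_n^+}\tau_u^{\beta-2\gamma}\lesssim n^{1+\beta-2\gamma}=\lambda_n^2$. Since $\ell_i=o(i^\beta)$ and $\lambda_n\to\infty$, it follows that $E_n\to0$.

*Step 4: distant sites.* Put $\bar\psi_i=\mathbb E\psi_i(X_0)$. Writing $\psi_{\tau_v}=\sum_{i=1}^n\mathbf 1_{\{\tau_v\le i\}}(\psi_i-\psi_{i+1})$, we get
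$$\mathbb E[F_v\psi_{\tau_v}(X_v)]=\mathbb E[F_v\bar\psi_{\tau_v}]+\sum_{i=1}^n\operatorname{Cov}\big(F_v\mathbf 1_{\{\tau_v\le i\}},\,(\psi_i-\psi_{i+1})(X_v)\big),$$
where the covariance is bilinear. Ibragimov's inequality [13] bounds the covariance of two bounded real variables by four times the product of their supremum norms and the strong mixing coefficient of their $\sigma$-algebras. We apply it to real and imaginary parts. Since $F_v=0$ almost surely for $v\notin W_n$, (3.5) yields
$$\Big|\sum_v\mathbb E[F_v\psi_{\tau_v}(X_v)]\Big|\lesssim\delta_n\mathbb EQ+\delta_n\log n\sum_{v\in W_n}\alpha(\rho(v)).$$
This tends to zero by (3.1), which proves (3.3). □

Both negative results use the following construction. Let
$$\Gamma_m=\{-2^m,\dots,2^m-1\}^d,\qquad n_m=|\Gamma_m|.$$
A *switching scan* visits $\Gamma_0$ and then, in stage $m\ge1$, the set $\Gamma_m\setminus\Gamma_{m-1}$. Sets are traversed in lexicographic order unless stated otherwise. Certain stages are *special*.

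In a special stage, $\Gamma_m\setminus\Gamma_{m-1}$ is divided into equal cubic cells whose side divides $2^{m-1}$. Some cells, fixed in advance, are *active*. An active cell contains three disjoint sets $I,D^0,D^1$ with $|D^0|=|D^1|$. It also carries a bit $Z\in\{0,1\}$ computed from the observations on $I$. The three sets may depend on the observations in $\Gamma_{m-1}$, but their cardinalities are deterministic. The stage has two passes.

1. The cells are treated in lexicographic order, and an inactive cell is visited entirely. In an active cell, the scan visits $I$, then $D^Z$, then the sites outside $I\cup D^0\cup D^1$.
2. The omitted sets $D^{1-Z}$ are visited, in the order of their cells.

The *reference scan* is obtained by replacing every bit $Z$ by $0$.

**Lemma 4.** *Both scans are confined and satisfy $\Lambda_{n_m}=\Gamma_m$ for all $m$. At any time $n$,*
$$|\partial\Lambda_n|\lesssim n^{1-1/d}+\sum\big(|\partial I|+|\partial D^0|+|\partial D^1|\big),$$
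*where the sum is over the active cells of the current stage, if there are any.*

*Proof.* The first assertions are immediate. An initial lexicographic segment of a box is a union of at most $d$ boxes. Hence, in stage $m$, the set $\Lambda_n$ is built by unions, intersections and differences from the sets $I,D^0,D^1$ and a bounded number of boxes in $\Gamma_m$. Every edge of $\partial\Lambda_n$ is a boundary edge of one of these sets. Each box has perimeter $\lesssim2^{m(d-1)}\lesssim n^{1-1/d}$. □

In each active cell, match $D^0$ with $D^1$ in lexicographic order. Each resulting pair $(u^0,u^1)$ occupies two deterministic times $i<i'$, one in each pass. The reference scan visits $u^0$ at time $i$ and $u^1$ at time $i'$. The switching scan exchanges them when $Z=1$. All other sites are visited at the same time by the two scans.

**Lemma 5.** *Let $m_1<m_2<\dots$ be the special stages, put $\nu_j=n_{m_j}$, and assume that $\nu_{j-1}^2=o(\lambda_{\nu_j})$. Let $t_j$ be the end of the first or of the second pass of stage $m_j$. With horizon $t_j$, define*
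$$\Theta_j=\sum_{\text{pairs of stage }m_j}Z\,\big[(k_i-k_{i'})(X_{u^1})-(k_i-k_{i'})(X_{u^0})\big].$$
*Suppose that stage $m_j$ has $O(\nu_j^\mu)$ pairs and that $\liminf|\mathbb E\Theta_j|/\lambda_{\nu_j}>0$. Then, for at least one of the two scans, (2.1) fails along $(t_j)$.*

*Proof.* Let $S_n'$ be the sum along the reference scan. Earlier stages contribute $O(\nu_{j-1}^2)$ to $S_{t_j}-S'_{t_j}$, by Lemma 1. Hence $S_{t_j}-S_{t_j}'=\Theta_j+o(\lambda_{\nu_j})$ in $\mathbb L^\infty$.

All times in stage $m_j$ are of order $\nu_j$. Thus $|\Theta_j|\lesssim\nu_j^{\beta-\gamma}H_j$, where $H_j$ counts the paired sites $u$ such that $\|X_u-x\|\le Rh_{n_{m_j-1}}$. Condition on the observations in $\Gamma_{m_j-1}$. By (H2), one paired site is counted with probability $\lesssim\nu_j^{-\beta}$, and two distinct ones with probability $\lesssim\nu_j^{-2\beta}$. Therefore
$$\mathbb EH_j^2\lesssim\nu_j^{\mu-\beta}+\nu_j^{2(\mu-\beta)},\qquad\text{and so}\qquad\mathbb E\Theta_j^2\lesssim\lambda_{\nu_j}^2.$$

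Suppose that both scans satisfy (2.1) along $(t_j)$. Along a subsequence, $(S_{t_j},S'_{t_j})/\lambda_{t_j}$ then converges in law to a pair with centred Gaussian marginals. The difference of the two coordinates is bounded in $\mathbb L^2$, so its expectation tends to zero along this subsequence. This contradicts the assumption on $\mathbb E\Theta_j$. □

## 4. Proofs of the main results

*Proof of Theorem 1.*

**First part: (ii) implies (i).** Choose $\theta$ such that
$$\mu d/a<\theta<\mu-\kappa.$$
Since $\kappa\ge1/2$, we have $\theta<\beta/2<1$. Take $\rho(v)=\lceil(1+|v|)^\theta\rceil$.

Because $\theta<1$, the relation $u\in B_v$ implies $1+|v|\lesssim1+|u|$. By confinement, $\Lambda_i^+$ is therefore contained in a deterministic centred cube $W_i$ of side $O(i^{1/d})$. Moreover, every box $B_v$ meeting $W_i$ has $\rho(v)\lesssim i^{\theta/d}$. We may thus take $\ell_i\lesssim i^\theta$ and, by Lemma 3, $c_i\lesssim i^{\theta+\kappa}$. Finally,
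$$\sum_{v\in W_n}\alpha(\rho(v))\lesssim\sum_{v\in W_n}(1+|v|)^{-\theta a}\lesssim n^{\max(0,\,1-\theta a/d)}\log n,$$
and $\max(0,1-\theta a/d)<1-\mu$. So (3.1) holds, and Proposition 1 applies.

**Second part: (i) implies (ii).** Assume that $\kappa\ge\max\{1-1/d,\ \mu(1-d/a)\}$. We construct a counterexample at $x=0$.

In the field below, one bit indicates, with some noise, whether a block contains a value close to $0$. This bit is split into shares placed throughout the block. The scan can recover it by reading the shares, but removing a large ball around any site of the block removes a share. Parity constructions of this kind are classical in counterexamples on limited independence (see [15]).

*Parameters.* Choose $m_1<m_2<\dots$ and put $\nu_j=n_{m_j}$. Choose powers of two $4\le r_j\le L_j\le P_j$ such that
$$L_j^d\asymp\nu_j^\beta,\qquad P_j^d\asymp\nu_j^\mu,\qquad r_j\asymp\min(\nu_j^{\mu/a},L_j).$$
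Set
$$\varepsilon_j=Rh_{n_{m_j-1}},\qquad A_j=\{y:\varepsilon_{j+1}<\|y\|\le\varepsilon_j\}.$$
By taking $m_1$ large and letting $m_j$ grow fast enough, we arrange that:

- $r_j$ is strictly increasing, and $4P_j$ divides $2^{m_j-1}$;
- $\varepsilon_1<1$ and $\varepsilon_{j+1}/\varepsilon_j\to0$;
- $\nu_{j-1}^2=o(\lambda_{\nu_j})$.

*The field.* Let $f_0$ be an infinitely differentiable density supported in the unit ball, with $f_0(0)>0$. Let $(Y_v)$ be i.i.d. with density $f_0$, and put $\pi_j=\mathbb P(Y_0\in A_j)\lesssim\nu_j^{-\beta}$. Independently, let $\omega$ have the Haar distribution on $\mathbb Z_2^d$, where $\mathbb Z_2$ is the ring of 2-adic integers.

A *block of level $j$* is a cube $C=c+\{0,\dots,L_j-1\}^d$ with $c+\omega\equiv0\pmod{P_j}$. Its *probes* are the sites
$$c+r_jz+(r_j/2)(1,\dots,1),\qquad z\in\{0,\dots,L_j/r_j-1\}^d.$$
Every site of $C$ is within distance $r_j/2$ of a probe of $C$. For a probe $u$ of level $j$, the coordinates of $u+\omega$ are odd multiples of $r_j/2$. Hence no site is a probe of two different blocks.

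Given $(\omega,Y)$, attach independent Bernoulli variables $Z_C$ to the blocks. For $C$ of level $j$, the parameter is $2/3$ if $Y_u\in A_j$ for some $u\in C$, and $1/3$ otherwise.

Given $(\omega,Y,Z)$, and independently for each block $C$, attach bits $\xi_u$ to the probes of $C$, uniformly among the configurations whose sum modulo 2 is $Z_C$. Put $\xi_u=0$ at all other sites.

For nonzero $t\in\mathbb Z_2$, let $\varphi(t)$ be the parity of its 2-adic valuation. This gives the period-doubling sequence, of Toeplitz type in the sense of [14]. With $G=(\mathbb Z/2\mathbb Z)^{d+1}$, set
$$\Xi_u=\big(\varphi(u_1+\omega_1),\dots,\varphi(u_d+\omega_d),\xi_u\big)\in G.$$
Let $(U_u)$ be i.i.d. and uniform on $G$, independent of everything above, and let $e=(1,0,\dots,0)$. Fix a map $\iota:G^2\to\mathbb R^N$ with $\iota(0)=0$ whose values are at mutual distances at least 3. Finally, define
$$J_u=(U_u,\ U_{u+e}+\Xi_u),\qquad X_u=Y_u+\iota(J_u).\tag{4.1}$$
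Then $X_u$ determines $J_u$, so the pair $(X_u,X_{u+e})$ determines $\Xi_u$. The next two lemmas are proved in Section 5.

**Lemma 6.** *The field (4.1) satisfies (H2) and $\alpha(r)=O(r^{-a})$. Its marginal density is infinitely differentiable, compactly supported and positive at $0$.*

**Lemma 7.** *If $t\in\mathbb Z_2\setminus\mathbb Z$ and $q\ge1$, the values $\varphi(t+i)$, $0\le i<2^{q+1}$, determine $t$ modulo $2^q$.*

*The scan.* We use a switching scan with special stages $m_j$. In stage $m_j$ the cells have side $4P_j$, and all of them are active.

By Lemma 7, the observations in $\Gamma_{m_j-1}$ almost surely determine $\omega$ modulo $P_j$, and hence the blocks of level $j$. On the exceptional null set, use any default value. In each cell, take the first block $C$ of level $j$ such that both $C$ and $C+L_je$ lie in the cell. Let $I$ consist of the probes of $C$ and their translates by $e$, and set
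$$D^1=C\setminus I,\qquad D^0=D^1+L_je,\qquad Z=Z_C.$$
The bit $Z$ can be computed from the observations on $I$.

There are $\asymp\nu_j^{1-\mu}$ cells. Since $|I|=2(L_j/r_j)^d\le|C|/8$, the number of pairs is $\asymp\nu_j^{1-\mu+\beta}=\nu_j^\mu$. The sum in Lemma 4 is at most a constant times
$$\nu_j^{1-\mu}\big(L_j^{d-1}+(L_j/r_j)^d\big)\lesssim\nu_j^{\mu-\beta/d}+\nu_j^{\mu(1-d/a)}.$$
Moreover $\mu-\beta/d\le1-1/d$, because $d\ge2$ and $\beta<1$. Both scans therefore have perimeter $O(n^\kappa)$.

*The bias.* Let $t_j$ be the end of the first pass, so that $k_{i'}=0$ for every pair. The function $k_i$ is supported in $\{\|y\|\le\varepsilon_j\}$, so $k_i(X_u)=k_i(Y_u)\mathbf 1_{\{J_u=0\}}$. Each $J_u$ is uniform on $G^2$ and independent of $(\omega,Y,Z)$.

Given $\omega$, the variable $Y_{u^0}$ is independent of $Z_C$, since $u^0\notin C$. On the other hand,
$$\mathbb E[Z_C\mid\omega,Y_{u^1}]=\tfrac23-\tfrac13(1-\pi_j)^{|C|-1}\,\mathbf 1_{\{Y_{u^1}\notin A_j\}}.$$
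The expected contribution of a pair to $\Theta_j$ is thus
$$\frac{(1-\pi_j)^{|C|-1}}{3|G|^2}\Big(\int_{A_j}k_if_0-\pi_j\int k_if_0\Big).$$
Since $\varepsilon_{j+1}/\varepsilon_j\to0$ and $\pi_j\to0$, the term in parentheses equals $w_i(f_0(0)+o(1))$, uniformly over the pairs. The factor in front is bounded below for large $j$, because $\pi_j|C|=O(1)$. Hence $\liminf\mathbb E\Theta_j/\nu_j^{\mu-\gamma}>0$. By Lemma 5, one of the two scans violates (2.1). □

*Proof of Theorem 2.* The field is stationary and not i.i.d. Hence there are a finite set $I\not\ni0$, an event $E\in\sigma(X_u;\,u\in I)$ and a Borel set $A$ such that
$$\mathbb P(E,\ X_0\in A)\ne\mathbb P(E)\,\mathbb P(X_0\in A).$$
By mixing, $\mathbb P(E,\ X_u\in A)$ tends to the right-hand side as $|u|\to\infty$. So, for $u^1=0$ and some distant $u^0\notin I$, the signed measure
$$\mathbb P(E,\ X_{u^1}\in dy)-\mathbb P(E,\ X_{u^0}\in dy)$$
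is nonzero. It has a density $p$ with $|p|\le f$ almost everywhere. Let $\mathcal X$ be the set of Lebesgue points of $p$ at which $p\ne0$ and $f>0$. This set has positive measure, and for $x\in\mathcal X$,
$$\int k_ip=w_i\big(p(x)+o(1)\big)\qquad\text{as }i\to\infty,\ i\le n.\tag{4.2}$$

Since $b_n$ is nondecreasing and $\limsup b_n/n^\mu>0$, there are infinitely many $m$ with $n_m^\mu\lesssim b_{n_{m-1}}$. Choose the special stages among them, large and sparse enough for Lemma 5.

Use cells of a fixed side, large enough to contain a translate of $I\cup\{u^0,u^1\}$. In stage $m_j$, let the first $\lfloor\nu_j^\mu\rfloor$ cells be active. Equip each with a translate of $(I,\{u^0\},\{u^1\})$, and let $Z$ be the indicator of the corresponding translate of $E$. By Lemma 4, both scans are confined and have perimeter $O(b_n)$.

By stationarity, $\mathbb E\Theta_j=\sum_{\text{pairs}}\int(k_i-k_{i'})p$. Since $\mu<1$, we have $i\sim2^{-d}\nu_j$ and $i'\sim\nu_j$, uniformly over the pairs. By (4.2),
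$$\frac{\mathbb E\Theta_j}{\lambda_{\nu_j}}\longrightarrow\begin{cases}2^{d\gamma}\,p(x)&\text{if }t_j\text{ ends the first pass},\\(2^{d\gamma}-1)\,p(x)&\text{if }t_j=\nu_j.\end{cases}$$
The first limit is nonzero, so Lemma 5 gives the first assertion. If $\gamma>0$, the second limit is also nonzero. Since $\Lambda_{\nu_j}=\Gamma_{m_j}$ for both scans, this gives the second assertion. □

*Proof of Theorem 3.* Apply Proposition 1 with $\rho\equiv r$, $W_i=\mathbb Z^d$ and $\ell_i=(2r)^d$. Lemma 3 allows $c_i\lesssim b_i$, and the sum in (3.1) vanishes. □

*Proof of Corollary 1.* If $\kappa<\mu$, apply Theorem 1 with $a$ large. If $\kappa\ge\mu$, apply Theorem 2 with $b_n=n^\kappa$. For $\beta=N/(N+4)$ we have $\mu=1-2/(N+4)$, so $1-1/d<\mu$ is equivalent to $d<2+N/2$. □

## 5. Appendix

*Proof of Lemma 6.* Translating the construction by $v$ replaces $\omega$ by $\omega+v$, so the field is stationary. Fix a site $v$. The label $J_v$ is uniform on $G^2$ and independent of
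$$\big(\omega,\ Y,\ Z,\ \xi,\ (U_u)_{u\ne v,\,v+e}\big).\tag{5.1}$$
In particular $f=|G|^{-2}\sum_{g\in G^2}f_0(\cdot-\iota(g))$, which has the stated properties.

*Conditional density.* Let $\mathcal A=\sigma(\omega,U,Z,\xi,(Y_u)_{u\ne v})$. The label $J_v$ and all $X_u$ with $u\ne v$ are $\mathcal A$-measurable. It is therefore enough to bound the conditional density of $Y_v$ given $\mathcal A$.

The site $v$ belongs to at most one block of each level. It belongs to one of level $j$ with probability $(L_j/P_j)^d\asymp\nu_j^{\beta-\mu}$, so almost surely it belongs to finitely many blocks. By Bayes' formula, the conditional density of $Y_v$ is proportional to $f_0(y)$ times the product of the likelihoods of the bits $Z_C$ with $C\ni v$.

The likelihood at level $j$ takes values in $\{1/3,2/3\}$ and depends on $y$ only through $\mathbf 1_{A_j}(y)$. Since the sets $A_j$ are disjoint, the product is always within a factor 2 of its value outside $\bigcup_jA_j$. The conditional density is thus at most $4f_0$, which proves (H2).

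*Mixing.* Let $r\ge2$. The variables $X_u$ with $|u-v|\ge r$ are measurable with respect to
$$\mathcal G=\sigma\big(\omega,\ (Y_u)_{u\ne v},\ (\xi_u)_{|u-v|\ge r},\ (U_u)_{u\ne v,\,v+e}\big).$$
Consider a block $C\ni v$ of level $j$ with $r_j\le r$. One of its probes is at distance less than $r$ from $v$. The bits at its other probes are independent and fair, whatever the value of $Z_C$.

Consequently, given $\omega$ and $Y_v=y$, the law of the variables generating $\mathcal G$ is the same for all $y$ outside
$$A^*(\omega)=\bigcup\{A_j:\ r_j>r\text{ and }v\text{ lies in a block of level }j\}.$$
So, for $E\in\mathcal G$, there is $p_E(\omega)\in[0,1]$ such that $\mathbb P(E\mid\omega,Y_v)=p_E(\omega)$ on $\{Y_v\notin A^*(\omega)\}$.

For a Borel set $A$, put $\chi(y)=\mathbb P(y+\iota(J_v)\in A)$. We use that $J_v$ is independent of (5.1) and that $Y_v$ is independent of $\omega$. This gives
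$$\begin{aligned}\big|\mathbb P(E,\ X_v\in A)-\mathbb P(E)\,\mathbb P(X_v\in A)\big|&=\Big|\mathbb E\big[(\mathbb P(E\mid\omega,Y_v)-p_E(\omega))\,(\chi(Y_v)-\mathbb E\chi(Y_v))\big]\Big|\\&\le\mathbb P\big(Y_v\in A^*(\omega)\big).\end{aligned}$$
Hence
$$\alpha(r)\le\sum_{j:\,r_j>r}(L_j/P_j)^d\,\pi_j\lesssim\sum_{j:\,r_j>r}\nu_j^{-\mu}\lesssim\sum_{j:\,r_j>r}r_j^{-a}\lesssim r^{-a},$$
because the $r_j$ are distinct powers of two. □

*Proof of Lemma 7.* The function $\varphi$ vanishes at odd arguments. It equals 1 at one of any two consecutive even arguments, namely the one congruent to 2 modulo 4. Four consecutive values therefore determine the parity of $t$, which settles the case $q=1$.

For $q\ge2$, let $t'$ be the even element of $\{t,t+1\}$. The given values include $\varphi(t'+2i)=1-\varphi(t'/2+i)$ for $0\le i<2^q$. By induction they determine $t'/2$ modulo $2^{q-1}$, and hence $t$ modulo $2^q$. □
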